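# Linearly Separable Languages Can Need Exponentially Long Features or Doubly Exponential Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Every piecewise testable language is defined by a finitely supported hyperplane in the space of subsequence features. We ask how large this hyperplane must be when the language has an $n$-state deterministic automaton. We construct such a language, over $n-1$ letters, for which every separator with values outside $(-1,1)$, features of length at most $\ell$ and total weight $W$ satisfies $\ell^2\log_2 W\ge 2^n/640$. Features of polynomial length therefore force doubly exponential weights. It follows that an SVM with the shuffle-ideal kernel needs a sample of exponential total length to identify this language exactly. In the other direction, we show that features of length $\binom n2$ suffice for every $n$-state piecewise testable language, over any alphabet. Over $n-1$ letters, the least achievable value of $\ell+\log_2 W$ is $2^{\Theta(n)}$ in the worst case.

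**Keywords:** piecewise testable, kernel, linear separator, weight, lower bound

## 1 Introduction

One way to learn a regular language is to embed strings in a vector space and look for a separating hyperplane. Kontorovich [5] proposed this for the piecewise testable languages. His embedding has one coordinate for each string $u$, which records whether $u$ is a subsequence of the input. The kernel is efficiently computable, and the finitely supported hyperplanes define exactly the piecewise testable languages. He asked for sample bounds in terms of the complexity of the target language. Such bounds depend on how large the hyperplane has to be.

The argument in [5] suggests a favorable answer. From a minimal automaton with $n$ states over $d$ letters, it builds a weight vector supported on the simple paths, with features shorter than $n$ and weights below $(d+1)^n$. That vector is not always a separator (Remark 3.3). Kontorovich, Cortes and Mohri [6, 7] later proved separability by means of a decision list and Higman's lemma, an argument that gives no bound in terms of $n$. Klíma and Polák [4] showed that subsequences shorter than $n$ determine membership. This does not bound the features of a *linear* separator, which may have to be longer than those that determine membership [5, Remark 4.5].

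We show that no construction can have the parameters suggested by [5]. There is an $n$-state piecewise testable language $L_n$ over $n-1$ letters such that every separator, scaled to take values outside $(-1,1)$, satisfies
$$\ell^2\log W\ \ge\ 2^n/640. \tag{1}$$
Here $\ell$ is the length of its longest feature and $W$ is the sum of its absolute weights. The same language has a separator with $\ell\le n-1$ and $\log W\le 2^{n-1}$. Thus for polynomially long features the bound on $\log W$ is sharp up to a polynomial factor. From (1) we deduce that every kernel expansion defining $L_n$ has exponential total length, whatever its real coefficients.

We complement this with general upper bounds. Features of length $\binom n2$ always suffice. The worst-case value of the least achievable $\ell+\log W$ is $2^{\Theta(n)}$ for $d=n-1$, and $n^{\Theta(d)}$ for $5\le d\le\sqrt n$.

The lower bound borrows two ideas. Holub, Masopust and Thomazo [3] used prefixes of recursively nested words to build exponentially long subsequence chains that alternate between two regular languages. We use suffixes of such words. A chain of this kind only forces weight proportional to its length, which is singly exponential. Beigel [1] proved that ODD-MAX-BIT on $N$ variables needs weight $2^{\Omega(N/\ell^2)}$ at degree $\ell$, by doubling the value of the polynomial once per block of variables. We follow this plan, with exponentially many blocks served by one small automaton. Beigel's doubling step uses the fact that a monomial sees few variables. A subsequence feature can search a whole block at once, so we need a different step.

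Sect. 2 proves the two inequalities that make up this step. Sect. 3 gives the language, the lower bound and its consequences for kernels. Sect. 4 contains the upper bounds, and Sections 5 and 6 conclude and list open questions.

Our notation is as follows. Vectors are boldfaced, logarithms are binary, and $d=|\mathcal A|$ is the size of the alphabet. We write $u\sqsubseteq x$ if $u$ is a subsequence of $x$, and $q\cdot x$ for the state reached from $q$ on reading $x$. Automata are deterministic and complete. There are at most $(d+1)^\ell$ strings of length at most $\ell$.

## 2 Separators with Short Features

### 2.1 Preliminaries

Let $\varphi_u(x)$ be $1$ if $u\sqsubseteq x$ and $0$ otherwise. The set $\{x:u\sqsubseteq x\}$ is the *shuffle ideal* of $u$. A language is *piecewise testable* if it is a finite boolean combination of shuffle ideals. The *shuffle-ideal kernel* is $K(s,x)=\sum_u\varphi_u(s)\varphi_u(x)$.

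For a finitely supported real vector $\mathbf w$, put $f_{\mathbf w}=\sum_u w_u\varphi_u$. We call $\mathbf w$ a *separator* for $L$ if $f_{\mathbf w}\ge1$ on $L$ and $f_{\mathbf w}\le-1$ off $L$. Its *length* and *weight* are
$$\ell=\max\{|u|:w_u\ne0\},\qquad W=\sum_u|w_u|.$$
The normalization costs nothing in expressive power. Since $f_{\mathbf w}$ has finite range and $\varphi_\varepsilon=1$, any representation $L=\{f_{\mathbf w}>0\}$ becomes a separator after a shift and a rescaling. For integer weights, $2f_{\mathbf w}-1$ will do.

A language that has a separator is piecewise testable. We always have $|f_{\mathbf w}(x)|\le W$ and $|f_{\mathbf w}(x)-f_{\mathbf w}(y)|\le W$. In particular, $\ell\ge 1$ and $W\ge2$ unless $L$ is $\emptyset$ or $\mathcal A^*$.

For $\mathcal B\subset\mathcal A$, let $V_\ell(\mathcal B)$ be the space of functions on $\mathcal B^*$ spanned by the $\varphi_u$ with $u\in\mathcal B^*$ and $|u|\le\ell$.

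**Lemma 2.1.** *If $f\in V_\ell(\mathcal A)$ and $p,s\in\mathcal A^*$, then the function $x\mapsto f(pxs)$ on $\mathcal B^*$ belongs to $V_\ell(\mathcal B)$.*

*Proof.* Remove from $u$ its longest prefix that is a subsequence of $p$. From what remains, remove the longest suffix that is a subsequence of $s$. The resulting string $u'$ satisfies $\varphi_u(pxs)=\varphi_{u'}(x)$ for all $x$. If $u'\notin\mathcal B^*$, this function vanishes on $\mathcal B^*$. □

### 2.2 Two inequalities

Build a string from right to left, and add up the changes in a function $g$ at the steps where a given letter $c$ is prepended:
$$D_c\,g(y)=\sum_{y=y'cy''}\bigl(g(cy'')-g(y'')\bigr).$$
The sum runs over the occurrences of $c$ in $y$. However many terms it has, for $g\in V_\ell(\mathcal B)$ it can be computed from $4\ell$ values of $g$.

**Lemma 2.2.** *Let $\ell\ge1$ and $c\in\mathcal B$. Let $r=\beta^\ell$, where the string $\beta$ lists each letter of $\mathcal B$ once. Then for all $g\in V_\ell(\mathcal B)$ and $z\in\mathcal B^*$,*
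$$D_c\,g(z)=\sum_{r=r'cr''}\bigl(g(cr'')-g(r'')-g(cr''z)+g(r''z)\bigr). \tag{2}$$

*Proof.* Write $g=\sum_u w_u\varphi_u$, and let $G$ be the part of this sum in which $u$ begins with $c$. Prepending a letter can change $\varphi_u$ only if $u$ begins with that letter. Hence $G(cy)-G(y)=g(cy)-g(y)$, and $G(c'y)=G(y)$ for $c'\ne c$. Since $G(\varepsilon)=0$, we get $D_c\,g=G$.

Both $r$ and $rz$ contain every string over $\mathcal B$ of length at most $\ell$ as a subsequence. Therefore $D_c\,g(rz)=D_c\,g(r)$. Separating the occurrences of $c$ in $rz$ into those in $r$ and those in $z$ gives (2). □

In the next statement, a *list* may contain repetitions.

**Corollary 2.3.** *Let $\ell\ge1$.*

*(i) There is a list $R$ of $4\ell+1$ nonempty strings over $\{\mathsf a,\mathsf b\}$ such that every $g\in V_\ell(\{\mathsf a,\mathsf b\})$ satisfies*
$$|g(\varepsilon)|\le\sum_{y\in R}|g(y)|.$$

*(ii) Let $z\in\mathcal B^*$ have odd length and carry the letter $c$ exactly at its odd positions. Let $T$ be its set of suffixes, including $\varepsilon$ and $z$. There is a list $H$ of $4\ell$ strings over $\mathcal B$ such that*
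$$\sum_{x\in T}|g(x)|\le\sum_{y\in H}|g(y)|$$
*for every $g\in V_\ell(\mathcal B)$ that is positive on the members of $T$ of odd length and negative on those of even length.*

*Proof.* For (i), apply (2) with $\beta=\mathsf{ab}$ and $c=z=\mathsf a$. The left side is $g(\mathsf a)-g(\varepsilon)$. Each $r''$ ends in $\mathsf b$, so all $4\ell$ arguments on the right are nonempty. Let $R$ consist of these arguments and $\mathsf a$.

For (ii), the hypotheses give $D_c\,g(z)=\sum_{x\in T}(-1)^{|x|+1}g(x)=\sum_{x\in T}|g(x)|$. Let $H$ consist of the arguments on the right of (2). □

Neither list depends on $g$. This will let us average the inequalities over contexts.

## 3 A Language with Only Large Separators

### 3.1 Definitions

Fix $k,m\ge1$ and let $\mathcal A=\{\mathsf a,\mathsf b,\mathsf z_0,\dots,\mathsf z_k\}$. An occurrence of $\mathsf z_j$ in a string $y$ is a *record* if no $\mathsf z_i$ with $i>j$ occurs before it. Let $\rho_j(y)$ be the number of occurrences of $\mathsf z_j$ that are records.

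A string belongs to $L_{k,m}$ if it contains a letter from $\{\mathsf a,\mathsf b\}$, and the suffix $y$ following the first such letter satisfies
$$\rho_0(y)=1,\qquad \rho_j(y)\le m\quad(1\le j\le k). \tag{3}$$

This language has an automaton with $km+4$ states. Three states are rejecting: *start*, *ready* and *dead*. The accepting states are $(0,1)$ and the pairs $(j,i)$ with $1\le j\le k$ and $1\le i\le m$. All transitions are self-loops except the following.

- The letters $\mathsf a$ and $\mathsf b$ take *start* to *ready*.
- From *ready*, $\mathsf z_0$ leads to $(0,1)$, and every other $\mathsf z_j$ leads to *dead*.
- From $(j,i)$, a letter $\mathsf z_{j'}$ with $j'>j$ leads to $(j',1)$. The letter $\mathsf z_j$ leads to $(j,i+1)$ if that state exists, and to *dead* otherwise.

For $n\ge5$ we write $L_n=L_{n-4,1}$. Its automaton has $n$ states and $n-1$ letters.

**Theorem 3.1.** *The language $L_{k,m}$ is piecewise testable. It has an integer separator with $\ell\le km+3$ and $\log W\le 8(m+1)^k$.*

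*Proof.* For a vector $\mathbf e=(e_0,\dots,e_k)$ of nonnegative integers, let $u_{\mathbf e}=\mathsf z_0^{e_0}\cdots\mathsf z_k^{e_k}$. Order these vectors lexicographically, with $e_k$ most significant.

The largest $\mathbf e$ with $u_{\mathbf e}\sqsubseteq y$ is $\boldsymbol\rho(y)$. Indeed, the records of $y$ spell $u_{\boldsymbol\rho(y)}$. Conversely, suppose an embedding of $u_{\mathbf e}$ uses all the records $\mathsf z_i$ with $i>j$. Then its letters $\mathsf z_j$ precede every higher letter of $y$, so they are records. Thus $e_j\le\rho_j(y)$, and in case of equality the embedding uses all the records $\mathsf z_j$ too. Downward induction on $j$ gives $\mathbf e\le\boldsymbol\rho(y)$.

Give coordinate $0$ the cap $1$, and the other coordinates the cap $m$. Let $E$ consist of the vectors that respect all caps, together with those that exceed the cap by one at a single coordinate and vanish below it. Then
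$$|E|=2(m+1)^k+\sum_{j=0}^k(m+1)^{k-j}\le4(m+1)^k,$$
and $|u_{\mathbf e}|\le km+2$ for $\mathbf e\in E$.

Let $\mathbf e(y)$ be the largest $\mathbf e\in E$ with $u_{\mathbf e}\sqsubseteq y$. If $\boldsymbol\rho(y)$ respects the caps, then $\mathbf e(y)=\boldsymbol\rho(y)$. Otherwise $\mathbf e(y)$ is obtained from $\boldsymbol\rho(y)$ by setting its highest offending coordinate to the cap plus one, and all lower coordinates to zero. In both cases, $\mathbf e(y)$ meets the conditions in (3) iff $\boldsymbol\rho(y)$ does.

If $\mathbf e$ is the $i$th smallest member of $E$, give both $\mathsf au_{\mathbf e}$ and $\mathsf bu_{\mathbf e}$ the weight $\pm3^i$, positive iff $\mathbf e$ meets these conditions. Put $w_\varepsilon=-1$. A string without $\mathsf a$ or $\mathsf b$ gets the value $-1$. On any other string, the heaviest active features belong to $\mathbf e(y)$. They contribute $\pm3^i$ once or twice, with the correct sign. The remaining features contribute at most $1+2(3+\dots+3^{i-1})=3^i-2$ in absolute value. Finally, $W\le3^{|E|+1}\le2^{8(m+1)^k}$. □

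### 3.2 Main result

**Theorem 3.2.** *Every separator for $L_{k,m}$ satisfies*
$$\ell^2\log W\ \ge\ \frac{(m+1)^{k-1}}{20}.$$
*In particular, every separator for $L_n$ satisfies* (1).

*Proof.* If $20\ell^2>(m+1)^k$, the claim follows from $W\ge2$. Otherwise let $h\le k$ be the least integer with $(m+1)^h\ge20\ell^2$. Then
$$M:=(m+1)^{k-h}>\frac{(m+1)^{k-1}}{20\ell^2}.$$
It suffices to show that $f=f_{\mathbf w}$ has absolute value at least $2^M$ on some string.

*The test strings.* Define
$$Z_0=\mathsf z_0,\qquad Z_j=(Z_{j-1}\mathsf z_j)^m\,Z_{j-1}.$$
The string $Z_j$ has length $2(m+1)^j-1$ and carries $\mathsf z_0$ exactly at its odd positions. A contiguous substring of $Z_k$ with no letter above $\mathsf z_j$ lies inside one copy of $Z_j$. So every suffix $x$ of $Z_k$ has $\rho_j(x)\le m$ for $j\ge1$. Moreover, $\rho_0(x)$ is $1$ if $|x|$ is odd and $0$ if $|x|$ is even.

Let $\mathcal B=\{\mathsf z_0,\dots,\mathsf z_h\}$, and factor
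$$Z_k=Z_h\,c_1\,Z_h\,c_2\cdots c_{M-1}\,Z_h,\qquad c_t\in\{\mathsf z_{h+1},\dots,\mathsf z_k\}.$$
We evaluate $f$ on the strings
$$X=s_1x_1\,c_1\,s_2x_2\,c_2\cdots c_{M-1}\,s_Mx_M,\qquad s_t\in\{\mathsf a,\mathsf b\}^*,\quad x_t\in\mathcal B^*.$$
Let $T$ be the set of the $2(m+1)^h$ suffixes of $Z_h$. We need one fact about membership:

$(*)$ If $s_1=\dots=s_{t-1}=\varepsilon$, $s_t\neq\varepsilon$ and $x_t\in T$, then $X\in L_{k,m}$ iff $|x_t|$ is odd. This holds whatever the other blocks contain.

To see this, let $y$ be the suffix of $X$ after the first letter of $s_t$. For $j>h$ we have $\rho_j(y)=\rho_j(c_tZ_h\cdots c_{M-1}Z_h)\le m$, because letters of $\mathcal B\cup\{\mathsf a,\mathsf b\}$ do not affect these records. For $j\le h$ we have $\rho_j(y)=\rho_j(x_t)$, because $x_t$ is followed by the higher letter $c_t$ or by the end of the string. Since $x_t$ is a suffix of $Z_k$, $(*)$ follows.

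*The doubling step.* Take the lists $R$ and $H$ of Corollary 2.3, with $z=Z_h$ and $c=\mathsf z_0$. For $0\le t\le M$, let $\mu_t$ be the expectation of $|f(X)|$ under the following independent choices:

- for $i\le t$, $s_i=\varepsilon$ and $x_i$ is uniform on $T$;
- for $i>t$, $s_i$ is uniform on $R$ and $x_i$ is uniform on $H$.

For $t\ge1$, define $\mu_t'$ like $\mu_t$, except that $s_t$ is uniform on $R$.

Fix all blocks but $s_t$. By Lemma 2.1, $f(X)$ is then a function of $s_t$ in $V_\ell(\{\mathsf a,\mathsf b\})$. Applying Corollary 2.3(i) and averaging over the fixed blocks gives
$$\mu_t\le(4\ell+1)\,\mu'_t. \tag{4}$$

Next fix all blocks but $x_t$, at values that can occur in the definition of $\mu'_t$. Then $f(X)$ is a function of $x_t$ in $V_\ell(\mathcal B)$. The members of $R$ are nonempty, so $(*)$ supplies the signs required in Corollary 2.3(ii). Averaging gives
$$2(m+1)^h\,\mu'_t\le4\ell\,\mu_{t-1}. \tag{5}$$

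Together, (4) and (5) yield
$$\mu_{t-1}\ \ge\ \frac{2(m+1)^h}{4\ell(4\ell+1)}\,\mu_t\ \ge\ \frac{(m+1)^h}{10\ell^2}\,\mu_t\ \ge\ 2\mu_t.$$
Since $|f|\ge1$ everywhere, $\mu_M\ge1$. Hence $W\ge\mu_0\ge2^M$. □

*Remark 3.3.* The proof of Theorem 4.3 in [5] gives the label $s$ of each simple path from the initial state the weight $\pm(d+1)^{|s|}$, positive iff $s$ is accepted. This would yield $\ell<n$ and $\log W=O(n\log(d+1))$, which (1) rules out. For a concrete failure, take $L_n$ with $n\ge6$, whose automaton above is minimal. The string $\mathsf a\mathsf z_2\mathsf z_0\mathsf z_1$ is rejected, yet the longest path that it contains is the accepted path $\mathsf a\mathsf z_0\mathsf z_1$. It receives the value $n^3-n^2-n-1>0$. The statement of that theorem is true, by [6, 7] or by Theorem 4.3 below.

### 3.3 Consequences for kernels

An SVM or a kernel perceptron returns a *kernel expansion* $\sum_j\alpha_jK(s_j,\cdot)$ over strings $s_j$ from its sample. A bias term corresponds to $s_j=\varepsilon$. A short expansion can encode exponentially many features, so one might hope that it avoids the cost in (1). It does not.

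**Corollary 3.4.** *Suppose that $L_n=\{x:\sum_j\alpha_jK(s_j,x)>0\}$ for a finite expansion with real coefficients. Then the total length $N=\sum_j(|s_j|+1)$ is $\Omega\bigl((2^n/n)^{1/3}\bigr)$.*

*Proof.* Add $\varepsilon$ to the $s_j$, and then discard strings until the functions $K(s_j,\cdot)$ form a basis of their span. Say that $r\le N+1$ strings remain. Consider the linear system
$$\sum_j\alpha_jK(s_j,x)\ge1\quad(x\in L_n),\qquad\sum_j\alpha_jK(s_j,x)\le-1\quad(x\notin L_n).$$
A shift and rescaling of the given expansion shows that it is feasible. Column $j$ has integer entries in $[0,2^{|s_j|}]$, so there are finitely many distinct constraints. The columns are independent, so the feasible set has a vertex. By Cramer's rule, this vertex satisfies $|\alpha_j|\le r!\prod_{i\ne j}2^{|s_i|}$.

The vector $w_u=\sum_j\alpha_j\varphi_u(s_j)$ is then a separator with $\ell\le N$ and $W\le r\cdot r!\cdot2^N$. By (1), $N^3\log N=\Omega(2^n)$. □

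These algorithms therefore cannot identify $L_n$ exactly from a sample of polynomial total length, even one chosen by a helpful teacher. Algorithms that build automata can do so for every regular language [2, 9].

We turn to margins. A separator for $L_n$ has at most $n^\ell$ nonzero coordinates, so $\|\mathbf w\|_2\ge W/n^{\ell/2}$. By (1), the Euclidean margin is at most $2^{-\Omega(2^{n/2})}$ as long as $\ell\le2^{n/4}$.

The restriction on $\ell$ disappears if long features are damped enough to make the kernel bounded. In the spirit of the decay factor of Lodhi et al. [8], let $\boldsymbol\varphi^\lambda(x)=(\lambda^{|u|}\varphi_u(x))_u$ for $\lambda>0$. This embedding is bounded iff $\lambda\sqrt d<1$.

**Corollary 3.5.** *Fix $0<\theta<1$, and let $\lambda\sqrt{n-1}\le\theta$. Let $\mathbf v$ be a square-summable vector, possibly of infinite support, such that $\langle\mathbf v,\boldsymbol\varphi^\lambda(x)\rangle$ is at least $1$ on $L_n$ and at most $-1$ off $L_n$. Then $\|\mathbf v\|_2\ge2^{\Omega(2^{n/3})}$ for large $n$, with constants depending only on $\theta$.*

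*Proof.* Put $w_u=\lambda^{|u|}v_u$ and $\Lambda=\|\mathbf v\|_2/\sqrt{1-\theta^2}$. By Cauchy–Schwarz, $\sum_{|u|\ge j}|w_u|\le\Lambda\theta^j$ for all $j\ge0$. In particular, $\Lambda\ge2$. Delete the coordinates longer than $\lceil\log(2\Lambda)/\log(1/\theta)\rceil$. This changes each value by at most $1/2$. Twice the truncated vector is therefore a separator of length $O(\log\Lambda)$ and weight at most $2\Lambda$. By (1), $(\log\Lambda)^3=\Omega(2^n)$. □

## 4 Upper Bounds

### 4.1 Definitions

Throughout this section, $L$ is piecewise testable and its minimal automaton has $n\ge2$ states. For $\mathcal B\subset\mathcal A$, let $\Gamma(\mathcal B)$ be the transition graph restricted to the letters of $\mathcal B$. A state is *maximal* in $\Gamma(\mathcal B)$ if every letter of $\mathcal B$ fixes it. We use Simon's characterization [10].

**Theorem 4.1 (Simon).** *The minimal automaton of a piecewise testable language has no cycles other than self-loops. For every $\mathcal B\subset\mathcal A$, each weakly connected component of $\Gamma(\mathcal B)$ contains exactly one maximal state.*

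Number the states $q_1,\dots,q_n$ so that transitions never decrease the index. Then $q_1$ is initial. Let $C_i$ be the set of letters that do not fix $q_i$, so that $C_n=\emptyset$.

A sequence of sets of letters *occurs* in $x$ if $x$ has a subsequence consisting of one letter from each set, in order. An index set $I=\{i_1<\dots<i_r\}$ *occurs* in $x$ if $(C_{i_1},\dots,C_{i_r})$ does. Order index sets by the value of $\sum_{j\in I}2^j$. Let $I_i(x)$ be the largest subset of $\{i,\dots,n-1\}$ that occurs in $x$. If $x\sqsubseteq y$, then $I_i(x)\le I_i(y)$.

**Lemma 4.2.** *If $c$ is a letter and $I_i(cx)=I_i(x)$, then $q_i\cdot cx=q_i\cdot x$.*

*Proof.* Put $y_n=cx$ and define prefixes $y_{n-1},\dots,y_i$ in turn. If $y_{t+1}$ contains a letter of $C_t$, let $y_t$ be the part of $y_{t+1}$ before the last such letter. Otherwise let $y_t=y_{t+1}$. The indices at which a letter is found form $I_i(cx)$, and the letters found form its rightmost occurrence. This set also occurs in $x$, so its rightmost occurrence avoids the initial $c$. Hence $y_t=cx_t$ for prefixes $x_t$ of $x$.

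Call $t\in\{i,\dots,n-1\}$ *terminal* if $y_{t+1}$ has no letter of $C_t$, and $q_t$ is reachable from $q_i$ using only letters that appear in $y_{t+1}$. Let $j$ be the least terminal index, or $j=n$ if there is none. Let $(z_t)$ stand for either sequence $(y_t)$ or $(x_t)$.

We claim that $q_i\cdot z_t$ has index at least $t$ for $i\le t\le j$. This is clear for $t=i$. Suppose that it holds for some $t<j$ and fails for $t+1$. Then $q_i\cdot z_t=q_i\cdot z_{t+1}=q_t$, so no letter of $z_{t+1}$ after $z_t$ lies in $C_t$. By the construction of $y_t$, the string $y_{t+1}$ has no letter of $C_t$ at all. Since $q_t=q_i\cdot z_{t+1}$, the index $t$ is terminal, a contradiction.

If $j=n$, both runs end in $q_n$. Otherwise, let $\mathcal B$ be the set of letters of $y_j=y_{j+1}$. The state $q_j$ is maximal in $\Gamma(\mathcal B)$ and lies in the component of $q_i$. The state $q_i\cdot z_j$ lies in the same component, so it can reach $q_j$ by Theorem 4.1. Its index is therefore at most $j$, and by the claim it equals $q_j$. Thus $q_i\cdot y_j=q_i\cdot x_j$, and both runs go on to read the same suffix. □

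### 4.2 Short features always suffice

**Theorem 4.3.** *Over any alphabet, $L$ has an integer separator with $\ell\le\binom n2$ and $\log W\le(d+1)^{\binom n2}$.*

*Proof.* We first prove the following by downward induction on $i$.

*For every nonempty $Y\subset\mathcal A^*$ there is a string $u$ with $|u|\le\binom{n-i+1}2$ such that $\{y\in Y:u\sqsubseteq y\}$ is nonempty and $q_i\cdot y$ is constant on it.*

If no member of $Y$ contains a letter of $C_i$, take $u=\varepsilon$. This covers $i=n$. Otherwise, for strings $y$ containing such a letter, let $\hat y$ be the suffix that starts at the first one. Then $q_i\cdot y=q_i\cdot\hat y$.

Choose $x\in Y$ so that $I=I_i(\hat x)$ is as large as possible, and let $v\sqsubseteq\hat x$ spell an occurrence of $I$. We have $1\le|v|\le n-i$. The first letter $c$ of $v$ lies in $C_i$. If it did not, then $i\notin I$, and prefixing $v$ with the first letter of $\hat x$ would give an occurrence of the larger set $I\cup\{i\}$.

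Now take any $y\in Y$ with $v\sqsubseteq y$, and let $y'$ be its suffix after the first $c$. Then $cy'$ is a suffix of $\hat y$, and $v\sqsubseteq cy'$. Every suffix $z$ of $\hat y$ at least as long as $cy'$ satisfies $I\le I_i(z)\le I_i(\hat y)\le I$. Deleting initial letters one at a time by Lemma 4.2, we obtain
$$q_i\cdot y=(q_i\cdot c)\cdot y'. \tag{6}$$

The state $q_i\cdot c$ has index greater than $i$. Apply the inductive hypothesis to it and to $Y'=\{y':y\in Y,\ v\sqsubseteq y\}$, obtaining $u'$. Pick $y\in Y$ with $v\sqsubseteq y$ and $u'\sqsubseteq y'$. Embed both $v$ and $cu'$ in $y$ starting at its first $c$, and let $u$ be spelled by the union of the positions used. Then
$$|u|\le|v|+|u'|\le(n-i)+\binom{n-i}2=\binom{n-i+1}2.$$
Any $z\in Y$ with $u\sqsubseteq z$ has $v\sqsubseteq z$ and $u'\sqsubseteq z'$. By (6), all such $z$ lead from $q_i$ to the same state. This completes the induction.

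We now form a decision list and turn it into a hyperplane, as in [6, 7]. Start with $Y_1=\mathcal A^*$. While $Y_j$ is nonempty, obtain $u_j$ from the statement above with $i=1$, and remove its shuffle ideal from $Y_j$ to get $Y_{j+1}$. The $u_j$ are distinct, so the process stops after $J\le(d+1)^{\binom n2}$ steps. Put $w_{u_j}=\pm2^{J-j}$, positive iff the strings removed at step $j$ lie in $L$. On any string, the first active feature has the correct sign and outweighs all later ones together by at least $1$. The weight is below $2^J$. □

### 4.3 The worst-case size

Call $\ell+\log W$ the *size* of a separator. For integer weights, it bounds the number of symbols needed to write down one feature and its weight. Let $S(n,d)$ be the largest value, over piecewise testable languages on $d$ letters with at most $n$ states, of the least size of a separator.

A *tower* of height $r$ is a chain $x_1\sqsubseteq\dots\sqsubseteq x_r$ that alternates between $L$ and its complement. Let $\tau$ be the greatest height of a tower. Stern [11] proved $\tau\le2^{d^2n}$. Holub, Masopust and Thomazo [3, Theorem 1] proved that towers between the languages of two automata with at most $n$ states have height at most $(n^{d+1}-1)/(n-1)$, provided that none is infinite. For large alphabets we need a bound independent of $d$.

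**Lemma 4.4.** *Over any alphabet, $\tau\le n2^{n-2}$.*

*Proof.* A *pattern* is a nonempty sequence $(C_{i_1},\dots,C_{i_r})$ with $i_1<\dots<i_r<n$, or such a sequence with one adjacent pair replaced by its intersection. There are at most $\sum_r r\binom{n-1}r=(n-1)2^{n-2}$ patterns. We show that if $x\sqsubseteq y$ and the same patterns occur in both, then $q_1\cdot x=q_1\cdot y$. Each step of a tower then adds a pattern, and the bound follows.

By inserting letters one at a time, we may assume that $x=x_1x_2$ and $y=x_1cx_2$. Let $q_i=q_1\cdot x_1$. We may assume $c\in C_i$. By Lemma 4.2, it suffices to show that $I=I_i(cx_2)=\{i_1<\dots<i_r\}$ occurs in $x_2$.

Suppose it does not. Then its occurrence in $cx_2$ begins with the initial $c$, so $c\in C_i\cap C_{i_1}$. Let $p_1<\dots<p_s$ be the indices of the states visited before $q_i$ on reading $x_1$. The sequence
$$(C_{p_1},\dots,C_{p_s},\ C_i\cap C_{i_1},\ C_{i_2},\dots,C_{i_r})$$
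is a pattern, whether or not $i_1=i$. It occurs in $y$, and hence in $x$. Its leftmost occurrence in $x$ matches the first $s$ sets to the state-changing letters of $x_1$. The rest of $x_1$ has no letter of $C_i$, so the remaining sets are matched inside $x_2$. Thus $I$ occurs in $x_2$, a contradiction. □

The lemma is sharp up to a factor of $2n$. The strings $\mathsf ax$, with $x$ a suffix of $Z_{n-4}$, form a tower of height $2^{n-3}$ for $L_n$.

**Lemma 4.5.** *The language $L$ has an integer separator with $\ell\le n\tau$ and $\log W\le n\tau(\tau+1)\log(d+1)$.*

*Proof.* Let $r(x)$ be the greatest height of a tower whose last string is $x$. If $u\sqsubseteq x$, then $r(u)\le r(x)$. The inequality is strict when exactly one of $u,x$ lies in $L$.

Every $x$ has a subsequence $u$ with $r(u)=r(x)$ and $|u|\le n\tau$. To find it, realize a highest tower ending in $x$ by nested sets of positions of $x$. Keep only the positions at which the run on at least one string of the tower changes state. There are at most $n\tau$ of them. Each run loses only self-loops, so the shortened strings form a tower of the same height. Let $u$ be its last string.

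Put $N=(d+1)^{n\tau}$. For $|u|\le n\tau$, let $w_u=\pm N^{r(u)}$, positive iff $u\in L$. On a string $x$, at least one active feature has $r(u)=r(x)$, and all such features have the correct sign. The others number at most $N-1$ and have absolute weight at most $N^{r(x)-1}$ each. So $\mathbf w$ is a separator, and $W\le N^{\tau+1}$. □

**Theorem 4.6.** *As $n\to\infty$, we have $S(n,n-1)=2^{\Theta(n)}$, and $S(n,d)=n^{\Theta(d)}$ uniformly for $5\le d\le\sqrt n$.*

*Proof.* The upper bounds follow from Lemma 4.5, using Lemma 4.4 in the first case and the bound of [3] in the second.

For the lower bounds, note that $\ell+\log W\ge(\ell^2\log W)^{1/3}$. The first is then immediate from (1). For the second, take $k=d-3$ and $m=\lfloor(n-4)/k\rfloor$. The language $L_{k,m}$ has $d$ letters and at most $n$ states, and $m+1\ge(n-3)/(d-3)\ge\sqrt n$. Theorem 3.2 gives $S(n,d)\ge n^{(d-4)/6}/3$. □

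## 5 Conclusion

A piecewise testable language with a small automaton always has a separator with short features. Keeping the features short can force the weights to be doubly exponential, and in the worst case no choice of features brings both the length and the bit size of the weights below exponential. Kernel expansions do not escape this cost. For exact identification over growing alphabets, the shuffle-ideal kernel can need exponentially more data than methods that build automata.

## 6 Future Work

Inequality (1) says nothing once $\ell$ reaches $2^{n/2}$. In particular, we have not bounded the margin of the undamped kernel when features of any length are allowed. It would be interesting to know whether exponentially long features always permit singly exponential weight.

We also do not know whether $\binom n2$ in Theorem 4.3 can be replaced by $O(n)$, or whether polynomial length and $\log W=2^{O(n)}$ can always be achieved together over $n$ letters.

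Finally, Corollary 3.4 concerns exact identification and uses a growing alphabet. Over a fixed alphabet of $d$ letters, its proof gives only $n^{\Omega(d)}$. Whether kernel expansions can need exponential length over a fixed alphabet remains open.
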